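\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\B{{\mathcal B}}
\def\eps{\varepsilon}
\def\tO{\widetilde O}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{An elementary proof of the quantum speed-up for semidefinite relaxations of polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stilck Fran\c ca and Mai showed that, for fixed $k$ and rescaled coefficients, a quantum computer can approximate the order-$k$ Lasserre relaxation of an $n$-variable polynomial optimization problem in time $\tO(n^k\eps^{-4}+n^{k/2}\eps^{-5})$, with a similar bound in the presence of $m$ constraints. They require either an exact relaxation with a minimizer in a small $\ell_1$-ball, or constraints that describe a small simplex. Their proof uses semidefinite duality and the general quantum SDP solver of van Apeldoorn and Gily\'en.

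We give a short proof that uses neither. After rescaling, the relevant sums of squares lie in a Euclidean ball whose radius depends only on $k$. A perceptron iteration with soft thresholding therefore converges in $O(\eps^{-2})$ steps, and the inequality that proves this also keeps the iterates sparse. The only result we quote is quantum minimum finding. For inputs of degree at most $2d\le 2k$, we obtain the same accuracy in the smaller time $\tO(n^d\eps^{-3}+\sqrt{m+1}\,\eps^{-5})$.
\end{abstract}

\noindent\textbf{Keywords:} polynomial optimization, sum of squares, Lasserre's hierarchy, perceptron, soft thresholding, quantum minimum finding

\section{Introduction}

Lasserre's hierarchy \cite{Las} bounds the minimum of a polynomial from below by semidefinite programs (SDPs), whose size grows quickly with the number of variables. Quantum SDP solvers \cite{BS,BKLLSW,AG} have a mild dependence on size, but they need good bounds on the primal and dual solutions. Stilck Fran\c ca and Mai \cite{FM} found classes of polynomial optimization problems for which such bounds hold, and deduced fast quantum algorithms for the relaxations.

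We show that their theorem needs no quantum SDP solver. The reason is that a monomial of bounded degree has a bounded number of factorizations. This bounds the Euclidean norm of the sum-of-squares certificates. It also means that a sparse vector of moments has small localizing matrices, so the linear algebra can be done by the ordinary power method. The quantum computer only has to search the input for large coefficients and for the most violated constraint.

Section~\ref{sec:background} states the problem and the result. Section~\ref{sec:pre} reduces the problem to an approximate membership test, and Section~\ref{sec:alg} constructs that test. Section~\ref{sec:conclusion} concludes.

\section{Background and summary of results}\label{sec:background}

\subsection{Polynomial optimization}

Let $g_0=1$, and let $f,g_1,\dots,g_m\in\R[x_1,\dots,x_n]$ have degree at most $2d$. Fix $k\ge d$ and put
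\[
d_i=\lceil\deg(g_i)/2\rceil,\qquad S(g)=\{x\in\R^n: g_i(x)\ge0\text{ for all }i\},\qquad f^\star=\inf_{S(g)}f.
\]
We identify a polynomial $p=\sum_\gamma p_\gamma x^\gamma$ with its vector of coefficients. Norms and inner products refer to this vector. The exponents of degree at most $2k$ form the set $\N^n_{2k}$.

Let $Q$ be the convex cone generated by the polynomials $g_iq^2$ with $0\le i\le m$ and $\deg q\le k-d_i$. The relaxation of order $k$ has value $\lambda_k=\sup\{\lambda:f-\lambda\in Q\}$. When $S(g)\subset\R^n_+$, \cite{FM} also studies a value $\hat\lambda_k$, for which the certificate may include a polynomial with nonnegative coefficients.

We treat the two together. Let $J=\{0\}$ or $J=\N^n_{2k}$, the latter only if $S(g)\subset\R^n_+$. Let $W$ be the cone generated by the monomials $x^\gamma$, $\gamma\in J$, and put
\[
\lambda_J=\sup\{\lambda: f-\lambda\in Q+W\}.
\]
This is $\lambda_k$ for the first choice of $J$ and $\hat\lambda_k$ for the second. In both cases the members of $Q+W$ are nonnegative on $S(g)$.

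The following is the coefficient rescaling of \cite[Assumptions 1--3]{FM}, where $\nu$ is the least eigenvalue of the moment and localizing matrices of $\mu$. It is in force throughout.

\begin{assumption}\label{ass}
We have $\|g_i\|_1\le1$ for all $i$. There are reals $\underline\lambda\le\lambda_J$ and $\nu>0$, and a positive measure $\mu$ on $S(g)$ with finite moments up to order $2k$, such that
\[
\int(f-\underline\lambda)\,d\mu\le\nu,\qquad \int g_iq^2\,d\mu\ge\nu\|q\|_2^2\quad\text{whenever }0\le i\le m,\ \deg q\le k-d_i.
\]
\end{assumption}

As in \cite{FM}, the degrees $d_i$ and the coefficients of $f$ and $g_i$ are available through quantum oracles, and an arithmetic operation has unit cost. The constants in $O$ may depend on $k$. The notation $\tO$ also hides powers of $\log(n+m+1/\eps)$, which are suppressed in \cite{FM} as well.

\subsection{Our contribution}\label{sec:cases}

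Let $0<r<1$ and $\sigma=x_1+\dots+x_n$. We consider the two settings of \cite{FM}.
\begin{itemize}
\item \textbf{Case 1: exact relaxation.} We have $\lambda_J=f^\star=f(x^\star)$ for some $x^\star\in S(g)$ with $\|x^\star\|_1\le r$. This includes unconstrained problems.
\item \textbf{Case 2: simplex.} Positive multiples of $r-\sigma$ and $r^2-\sigma^2$ occur among the $g_i$. If $J=\{0\}$, so do all nonconstant squarefree monomials of degree at most $2k$.
\end{itemize}
Case 1 covers Theorems 1, 2 and 5 of \cite{FM}, and Case 2 covers Theorems 4 and 6. The main result of that paper is that, in these cases, $\lambda_J$ can be approximated from above within $\eps(2+\frac r{1-r})$ in quantum time
\begin{equation}\label{eq:old}
\tO\Big(s_g\Big[n^k\eps^{-4}+\Big(\sum_{i=0}^m n^{k-d_i}\Big)^{1/2}\eps^{-5}\Big]\Big).
\end{equation}
Here $s_g\ge1$ is a sparsity parameter, equal to $1$ when $m=0$. We obtain the same accuracy in time
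\begin{equation}\label{eq:new}
\tO\big(n^d\eps^{-3}+\sqrt{m+1}\,\eps^{-5}\big)
\end{equation}
(see Theorem~\ref{thm}). Since $d\le k$ and $n^{k-d_i}\ge1$, the bound \eqref{eq:new} implies \eqref{eq:old}. We do not assume strong duality or that the relaxation attains its optimum, and we use no QRAM.

\subsection{Comparison with other methods}

The proof in \cite{FM} puts each relaxation in standard form, bounds an optimal dual solution, and controls the error through the KKT conditions. It takes the running time from \cite{AG}, which rests on block encodings, quantum Gibbs sampling and the fast quantum OR lemma of \cite{BKLLSW}. From \cite{FM} we keep the binary search, the integration argument for the trace bound, and the polynomial identity \eqref{eq:identity}. All three are reproved below. Our feasibility test is different, but the accuracy analysis applies to theirs too (Remark~\ref{rem:HU}).

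The test is built from known ideas. Its potential argument is that of Blackwell \cite{Bla} and of Novikoff's perceptron bound \cite{Nov}. Rank-one steps along approximate eigenvectors go back to Hazan \cite{Haz}, and were applied to moment relaxations in \cite{MLMW}. Thresholding after each step is the truncated gradient method of Langford, Li and Zhang \cite{LLZ}. Quantum minimum finding was used inside Frank--Wolfe methods in \cite{CdW,HL}. What we add is that, for these relaxations, the single inequality \eqref{eq:key} bounds both the number of steps and their cost independently of $n$, apart from searching the input.

Brand\~ao, Dalzell, Gily\'en and Vasconcelos \cite{BDGV} recently simulated the solver of \cite{AG} classically, and showed that its advantage in the dimensions is at most quadratic. Our proof makes this visible for Lasserre relaxations. Replacing each quantum search by a scan gives a classical algorithm with running time $\tO(n^{2d}\eps^{-2}+(m+1)\eps^{-5})$.

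\section{Preliminaries}\label{sec:pre}

\subsection{Notation and definitions}

Let $0<\eps\le1$. Write $\|p\|_0$ for the number of nonzero coefficients of $p$. Let $\B$ be the set of polynomials of degree at most $2k$ with all coefficients in $[-1,1]$. Put
\[
K=\conv\{g_iq^2:\ 0\le i\le m,\ \deg q\le k-d_i,\ \|q\|_2\le1\}.
\]
This compact convex set contains $0$. It consists of the members of $Q$ that have Gram matrices of total trace at most $1$.

Distributing the variables of a monomial among three factors shows that
\begin{equation}\label{eq:count}
\text{each $\gamma\in\N^n_{2k}$ can be written as $\zeta+\alpha+\beta$ in at most $9^k$ ways.}
\end{equation}
Since $(g_iq^2)_\gamma=\sum_{\zeta+\alpha+\beta=\gamma}g_{i,\zeta}q_\alpha q_\beta$, Cauchy--Schwarz gives $\|g_iq^2\|_2^2\le9^k\|g_i\|_2^2\|q\|_2^4$. Hence
\begin{equation}\label{eq:radius}
\|u\|_2\le3^k\qquad\text{for all }u\in K.
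\end{equation}

\subsection{Minimum finding and the power method}

\begin{fact}[D\"urr and H\o yer \cite{DH}]\label{fact}
A quantum algorithm finds a minimizer of a function on $\{1,\dots,L\}$, with probability at least $1-\delta$, using $O(\sqrt L\log(1/\delta))$ evaluations of the function and $\operatorname{polylog}(L)$ further gates and comparisons per evaluation.
\end{fact}

One such search finds the first marked item after a given one, so $t$ marked items can be listed with $t+1$ searches. The exponents of degree at most $2d$ can be indexed by sorted words in $\{0,\dots,n\}^{2d}$. We can thus list the $t$ coefficients of $f$, or of one $g_i$, that pass a given threshold in time $\tO((t+1)n^d)$.

The next lemma is standard (see \cite{KW}). We include its proof.

\begin{lemma}\label{lem:power}
Let $A$ be a real symmetric $N\times N$ matrix with $\|A\|<\Lambda$, and put $P=\Lambda I-A$ and $\ell=\lceil4\Lambda\ln(2N)\rceil$. For uniformly random $\xi\in\{\pm1\}^N$, the vector $v=P^\ell\xi/\|P^\ell\xi\|_2$ satisfies $v^\top Av\le\lambda_{\min}(A)+\frac12$ with probability at least $\frac12$.
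\end{lemma}

\begin{proof}
Let $b<2\Lambda$ be the largest eigenvalue of $P\succ0$, with unit eigenvector $e$. Some entry of $e$ has modulus at least $N^{-1/2}$. Flipping the corresponding sign of $\xi$ shows that $|e^\top\xi|\ge N^{-1/2}$ with probability at least $\frac12$. In that event the numbers $a_j=\xi^\top P^j\xi$ satisfy $a_0=N$ and $a_{2\ell}\ge b^{2\ell}/N$. The ratios $a_{j+1}/a_j$ are nondecreasing by Cauchy--Schwarz, so
\[
v^\top Pv=\frac{a_{2\ell+1}}{a_{2\ell}}\ge\Big(\frac{a_{2\ell}}{a_0}\Big)^{1/(2\ell)}\ge bN^{-1/\ell}\ge b-\frac{2\Lambda\ln N}{\ell}\ge b-\frac12.\qedhere
\]
\end{proof}

\subsection{Binary search}

\begin{lemma}[Bounded trace]\label{lem:trace}
We have $f-\lambda\in K+W$ for every $\lambda\le\lambda_J$, and $|\lambda_J-f_0|\le1$.
\end{lemma}

\begin{proof}
Let $f-\lambda=\sum_jt_jg_{i_j}q_j^2+w$ with $t_j\ge0$, $\|q_j\|_2=1$ and $w\in W$. Integration gives
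\[
\nu\sum_jt_j\le\int(f-\lambda)\,d\mu\le\nu+(\underline\lambda-\lambda)\mu(\R^n).
\]
So $\lambda_J$ is finite, and $\limsup\sum_jt_j\le1$ as $\lambda\uparrow\lambda_J$. Since $K$ is compact and $W$ is closed, $f-\lambda_J=u+w$ for some $u\in K$ and $w\in W$. Adding a constant to $w$ handles $\lambda<\lambda_J$. The maximality of $\lambda_J$ forces $w_0=0$, so $|f_0-\lambda_J|=|u_0|\le1$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
In Cases 1 and 2, if $f-\lambda\in Q+W+\eps\B$, then $\lambda\le\lambda_J+\frac{\eps}{1-r}$.
\end{lemma}

\begin{proof}
Choose $e\in\eps\B$ with $f-\lambda-e\in Q+W$. Note that every coefficient of $\sum_{j=0}^{2k}\sigma^j$ is at least $1$.

In Case 1, evaluating at $x^\star$ gives $\lambda-\lambda_J\le-e(x^\star)\le\eps\sum_j\|x^\star\|_1^j\le\eps/(1-r)$.

In Case 2, the cone $Q+W$ contains every monomial of degree at most $2k$, because a monomial is a squarefree monomial times a square. It also contains $r^j-\sigma^j$ for $0\le j\le2k$, by induction from
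\begin{equation}\label{eq:identity}
r^{2l+c}-\sigma^{2l+c}=r^c(r^{2l}-\sigma^{2l})+(\sigma^l)^2(r^c-\sigma^c),\qquad 0\le l<k,\quad c\in\{1,2\}.
\end{equation}
Therefore, with sums over $0\le j\le2k$,
\[
f-\lambda+\eps\sum_jr^j=(f-\lambda-e)+\Big(e+\eps\sum_j\sigma^j\Big)+\eps\sum_j(r^j-\sigma^j)\in Q+W.
\]
This gives $\lambda-\eps/(1-r)\le\lambda_J$.
\end{proof}

\begin{definition}
An \emph{$\eps$-test} is a procedure that accepts every $p\in K+W$ and rejects every $p\notin K+W+\eps\B$.
\end{definition}

\begin{algorithm}[Binary search]\label{alg:search}
Start with an interval $[\lambda_-,\lambda_+]$ containing $\lambda_J$, such as $[f_0-1,f_0+1]$. While its length exceeds $\eps$, apply an $\eps$-test to $f-\lambda$, where $\lambda$ is the midpoint. Set $\lambda_-=\lambda$ if the test accepts and $\lambda_+=\lambda$ if it rejects. Return $\lambda_+$.
\end{algorithm}

\begin{proposition}\label{prop:search}
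In Cases 1 and 2, Algorithm~\ref{alg:search} returns a value with $0\le\lambda_+-\lambda_J\le\eps(2+\frac r{1-r})$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:trace} preserves $\lambda_J\le\lambda_+$, and Lemma~\ref{lem:stable} preserves $\lambda_-\le\lambda_J+\frac\eps{1-r}$. At the end $\lambda_+\le\lambda_-+\eps$, and $1+\frac1{1-r}=2+\frac r{1-r}$.
\end{proof}

\section{A quantum algorithm for sum-of-squares relaxations}\label{sec:alg}

\subsection{The thresholded perceptron}

Put $\theta=\eps/2$, $C=2+4\cdot9^k$ and $T=\lceil C/\theta^2\rceil$. Define soft thresholding, one-sided on $J$, by
\[
\sh(a)_\gamma=\begin{cases}\max\{a_\gamma-\theta,0\}&\text{if }\gamma\in J,\\ \sign(a_\gamma)\max\{|a_\gamma|-\theta,0\}&\text{if }\gamma\notin J.\end{cases}
\]
Checking one coefficient at a time, we see that
\begin{gather}
\sh(a)-a\in W+\theta\B,\label{eq:sh1}\\
\|\sh(a)\|_2^2+\theta^2\|\sh(a)\|_0\le\|a+w\|_2^2\qquad\text{for all }w\in W.\label{eq:sh2}
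\end{gather}
Indeed, \eqref{eq:sh2} holds because $|a_\gamma+w_\gamma|\ge|\sh(a)_\gamma|+\theta$ whenever $\sh(a)_\gamma\ne0$.

\begin{algorithm}[Test for a polynomial $p$]\label{alg:test}
Set $z^{(0)}=0$. For $t=1,\dots,T$:
\begin{enumerate}[(a)]
\item Find $u^{(t)}\in K$ with $\langle z^{(t-1)},u^{(t)}\rangle\le\min_{u\in K}\langle z^{(t-1)},u\rangle+1$.
\item Set $z^{(t)}=\sh\big(z^{(t-1)}+u^{(t)}-p\big)$.
\item Reject and stop if $\|z^{(t)}\|_2^2+\theta^2\sum_{j\le t}\|z^{(j)}\|_0>Ct$.
\end{enumerate}
Accept if no round rejects.
\end{algorithm}

\begin{lemma}[Accuracy]\label{lem:accuracy}
Algorithm~\ref{alg:test} is an $\eps$-test.
\end{lemma}

\begin{proof}
Let $p=u^\star+w$ with $u^\star\in K$ and $w\in W$. By \eqref{eq:sh2}, step (a) and \eqref{eq:radius},
\begin{equation}\label{eq:key}
\|z^{(t)}\|_2^2+\theta^2\|z^{(t)}\|_0\le\|z^{(t-1)}+u^{(t)}-u^\star\|_2^2\le\|z^{(t-1)}\|_2^2+2+4\cdot9^k.
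\end{equation}
Summing over the rounds shows that step (c) never rejects.

Conversely, suppose that $p$ is accepted. By \eqref{eq:sh1}, $z^{(t)}-z^{(t-1)}-u^{(t)}+p\in W+\theta\B$. Averaging over $t$ gives
\[
p\in\frac1T\sum_{t=1}^Tu^{(t)}-\frac{z^{(T)}}T+W+\theta\B.
\]
The average of the $u^{(t)}$ lies in $K$, and $\|z^{(T)}/T\|_2\le\sqrt{C/T}\le\theta$ by step (c). Hence $p\in K+W+\eps\B$.
\end{proof}

\subsection{Running time and main theorem}

\begin{lemma}[Complexity]\label{lem:complexity}
For $p=f-\lambda$, Algorithm~\ref{alg:test} can be run in quantum time \eqref{eq:new} with failure probability at most $\eps/10$.
\end{lemma}

\begin{proof}
There are at most $T=O(\eps^{-2})$ rounds. Let $z$ denote the iterate that enters a round, stored classically as a sorted list of its nonzero coefficients. By step (c),
\begin{equation}\label{eq:budget}
\|z\|_2\le\sqrt{CT}=O(\eps^{-1}),\qquad\sum_{\text{rounds}}\|z\|_0\le CT/\theta^2=O(\eps^{-4}).
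\end{equation}

\emph{Step (a).} If $z=0$, take $u=0$. Otherwise let $D$ be the set of exponents of the divisors of the monomials of $z$. Define symmetric $D\times D$ matrices by
\[
(A_i)_{\alpha\beta}=\sum_\zeta g_{i,\zeta}\,z_{\zeta+\alpha+\beta}\quad\text{if }|\alpha|,|\beta|\le k-d_i,\qquad (A_i)_{\alpha\beta}=0\quad\text{otherwise}.
\]
By \eqref{eq:count}, only $O(\|z\|_0)$ triples have $z_{\zeta+\alpha+\beta}\ne0$, and they do not depend on $i$. So $|D|=O(\|z\|_0)$, and one circuit of size $\tO(\|z\|_0)$, with $z$ hard-wired and $i$ as an input, multiplies a vector by $A_i$.

For $v\in\R^D$ we have $v^\top A_iv=\langle z,g_iq^2\rangle$, where $q=\sum_{|\alpha|\le k-d_i}v_\alpha x^\alpha$. Monomials of $q$ outside $D$ would not affect this inner product. Hence $\|A_i\|\le3^k\|z\|_2$ by \eqref{eq:radius}, and
\[
\min_{u\in K}\langle z,u\rangle=\min\{0,\lambda_{\min}(A_0),\dots,\lambda_{\min}(A_m)\}.
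\]
Apply Lemma~\ref{lem:power} with $\Lambda=3^k\sqrt{CT}+1$ and with $O(\log((m+2)/\eps))$ random sign vectors, drawn classically and shared by all $i$. Let $F(i)$ be the least value of $v^\top A_iv$ obtained. By a union bound, with high probability $F(i)\le\lambda_{\min}(A_i)+\frac12$ for all $i$.

The function $F$ has a circuit of size $\tO(\|z\|_0/\eps)$. Minimize it by Fact~\ref{fact} and recompute the best $v$. Take $u=g_iq^2$, stored as the pair $(i,q)$, or $u=0$ if $F(i)>0$. This costs $\tO(\sqrt{m+1}\,\|z\|_0/\eps)$, which sums to $\tO(\sqrt{m+1}\,\eps^{-5})$ by \eqref{eq:budget}.

\emph{Step (b).} By \eqref{eq:count}, any one coefficient of $\sh(z+u-p)$ can be computed in time $\tO(1)$. It therefore suffices to list the places where it can be nonzero. At such a place $\gamma$, either $\gamma=0$, or $z_\gamma\ne0$, or one of the following holds.
\begin{itemize}
\item \emph{$f_\gamma<-\theta/2$, or $\gamma\notin J$ and $f_\gamma>\theta/2$.} Write $f-\lambda_J=u^\star+w$ as in Lemma~\ref{lem:trace}. Each such $\gamma\ne0$ has $|u^\star_\gamma|>\theta/2$, so there are $O(\eps^{-2})$ of them by \eqref{eq:radius}. We list them once, in time $\tO(n^d\eps^{-2})$.
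\item \emph{$|u_\gamma|>\theta/2$.} By \eqref{eq:count}, $\gamma=\zeta+\alpha+\beta$ with $|g_{i,\zeta}q_\alpha q_\beta|>\tau:=\theta/(2\cdot9^k)$. Both $|g_{i,\zeta}|$ and $|q_\alpha q_\beta|$ then exceed $\tau$. Since $\|g_i\|_1\le1$, there are at most $1/\tau$ choices of $\zeta$, which we list in time $\tO(n^d/\eps)$. Sort the coefficients of $q$ by modulus. The $j$-th largest is at most $j^{-1/2}$, so the ranks $j,l$ of $\alpha,\beta$ satisfy $jl\le\tau^{-2}$. This leaves $\tO(\eps^{-2})$ pairs, and so $\tO(\eps^{-3})$ candidates for $\gamma$.
\end{itemize}
Steps (b) and (c) thus cost $\tO(n^d/\eps+\eps^{-3}+\|z\|_0)$ per round, and $\tO(n^d\eps^{-3}+\eps^{-5})$ in total.

The number of randomized steps is polynomial in $1/\eps$, so the stated failure probability costs only logarithmic factors. A run that exceeds the time bound has failed and is stopped.
\end{proof}

\begin{theorem}\label{thm}
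Fix $k$, let $0<\eps\le1$, and suppose that Assumption~\ref{ass} and Case 1 or Case 2 of Section~\ref{sec:cases} hold. In time $\tO(n^d\eps^{-3}+\sqrt{m+1}\,\eps^{-5})$, a quantum algorithm returns a number $\lambda_+$ such that, with probability at least $4/5$,
\[
0\le\lambda_+-\lambda_J\le\eps\Big(2+\frac r{1-r}\Big).
\]
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:search} on $[f_0-1,f_0+1]$ with Algorithm~\ref{alg:test} as the test. It makes $\lceil\log_2(2/\eps)\rceil\le2/\eps$ tests. Apply Proposition~\ref{prop:search} and Lemmas~\ref{lem:accuracy} and~\ref{lem:complexity}.
\end{proof}

The remarks below are not needed for Theorem~\ref{thm}.

\begin{remark}[The original algorithms, and growing $k$]\label{rem:HU}
Proposition~\ref{prop:search} holds for every $k$ and every $\eps$-test. Up to the substitution $\lambda\mapsto f_0-\lambda$, Algorithms 3--5 of \cite{FM} are Algorithm~\ref{alg:search} with Hamiltonian updates \cite{BKF} as the test. That routine either finds a positive semidefinite matrix of trace one meeting given linear inequalities up to $\eps$, or correctly reports that none meets them exactly. In \cite{FM}, the diagonal blocks of this matrix are the Gram matrices of some $u\in K$, and the inequalities say that $f-\lambda-u\in W$. So the routine is an $\eps$-test, and Proposition~\ref{prop:search} proves Theorems 1, 2, 4, 5 and 6 of \cite{FM} for their own algorithms.

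The constant in \eqref{eq:new} is exponential in $k$. If $k$ grows, one can instead use the test of \cite{AG}, exactly as in \cite{FM}. It handles $M$ inequalities with $s$-sparse $N\times N$ matrices of norm at most $1$ in time $\tO(s(\sqrt M+\sqrt N/\eps)\eps^{-4})$. We do not reprove that bound.
\end{remark}

\begin{remark}[Ball constraint]
Let $\rho=x_1^2+\dots+x_n^2$ and $0<R<1$. In place of Case 1 or 2, suppose that a positive multiple of $R-\rho$ is a constraint. Let $v$ be the vector of monomials of degree at most $k$, and let $M=|\N^n_{2k}|$. Putting each coefficient of $e\in\eps\B$ in a single matrix entry gives $e=v^\top Ev$ with $\|E\|_F\le\eps\sqrt M$. Thus $e+\eps\sqrt M\,v^\top v$ is a sum of squares. So is $\sum_{j\le k}\rho^j-v^\top v$, and $R^j-\rho^j=(R-\rho)\sum_{l<j}R^{j-1-l}\rho^l\in Q$ for $j\le k$.

It follows that $e+\eps\sqrt M/(1-R)\in Q$, so binary search has error at most $\eps(1+\sqrt M/(1-R))$. As $M\le\frac12\binom{n+k}n\big[\binom{n+k}n+1\big]$, this gives \cite[Theorem 3]{FM}.
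\end{remark}

\begin{remark}[Precision and space]
For inputs with logarithmically many bits, logarithmic precision suffices. If each product $Py$ in Lemma~\ref{lem:power} has error at most $\delta b\|y\|_2$, then in the good event $P^\ell\xi$ has relative error at most $N((1+\delta)^\ell-1)$. For $\delta=\eps^{O(1)}$, the unused slack of $\frac12$ in step (a) absorbs this error and the rounding of $q$ towards zero. Step (b) is then exact. The power method runs in superposition over $i$, so it needs $\tO(\eps^{-O(1)})$ work qubits.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The speed-up of \cite{FM} follows from the count \eqref{eq:count}, the inequality \eqref{eq:key} and quantum minimum finding. In the resulting bound, the exponent of $n$ depends on the degree of the input and not on the order of the relaxation. The order still enters through the constant and through Assumption~\ref{ass}, which may require scaling $f$ down by a large factor. As in \cite{FM}, the accuracy refers to the rescaled problem. It would be interesting to find more families in which this factor stays bounded, and to lower the exponent of $1/\eps$.

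\end{document}
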